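\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\app}{\textsf{APP}}
\newcommand{\appp}{\texorpdfstring{\textsf{aAPP}}{aAPP}}
\newcommand{\Reach}{\mathtt{Reach}}
\newcommand{\CoOccur}{\mathtt{CoOccur}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\head}{\mathit{head}}
\newcommand{\cell}{\mathit{cell}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\mci}{\texttt{max\_concurrent\_invocations}}

\begin{document}

\title{A Direct Proof that Reachability in \appp{} Function Scheduling is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof that Reachability in \appp{} is PSPACE-Complete}
\institute{}
\maketitle

\begin{abstract}
A Functions-as-a-Service platform decides which worker runs each function. The
language \appp{} lets users guide this decision with resource limits and with
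affinity and anti-affinity constraints. De Palma et al.\ proved that it is
PSPACE-complete to decide whether an \appp{} policy can ever place a given
function on a given worker. Their lower bound, like the later ones for
Kubernetes, rests on an earlier hardness theorem: for planning, for Petri nets,
or for pebbling.

We give a short proof that needs no such theorem. Two kinds of scheduling block
simulate the steps of a Turing machine, and one invariant shows that the
simulation is sound. The construction uses one initially empty worker,
functions of unit size, and no anti-affinity. It also settles co-occurrence
and, if anti-affinity is allowed, works without resource limits.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In Functions-as-a-Service (FaaS), an application is a collection of stateless
functions that a platform runs on a pool of \emph{workers}. The choice of worker
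affects both latency and isolation, and the language \app{}~\cite{APP} was
designed to let users control it. Its extension \appp{}~\cite{aAPP} adds
\emph{affinity}, which admits a function only where certain other functions are
running, and \emph{anti-affinity}, which admits it only where they are not.

Two questions arise when one audits a policy. \emph{Reachability} asks whether a
function can ever run on a given worker, and \emph{co-occurrence} asks whether
two functions can ever run there together. The main result of De Palma,
Giallorenzo, Mauro, Trentin, and Zavattaro~\cite[Thm.~3 and Cor.~1]{aAPP} is that
both are PSPACE-complete for \appp{}. They reduce from propositional planning
with one post-condition per operator, whose hardness is a theorem of
Bylander~\cite{Bylander}. Giallorenzo, Mauro, and Zavattaro~\cite{K8s} later gave
two reductions for the corresponding question about Kubernetes, one from 1-safe
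Petri nets and one from black pebbling. The second also applies to \appp{}. It
is almost a change of vocabulary, and leaves the difficulty to the pebbling
theorem of Gilbert, Lengauer, and Tarjan~\cite{GLT}.

\emph{Contributions.}
After recalling the language (Sec.~\ref{sec:language}), we prove the
PSPACE-completeness of both problems, deriving the lower bound from the
definition of PSPACE (Sec.~\ref{sec:main}). The only theorem we import is
Savitch's, for the upper bound.

A simulation must cope with the fact that a policy has no control over
termination: a function that stores useful data may vanish, and one that stores
stale data may stay. We handle both by counting. We keep one function for each
tape cell and one for the head, and give the worker room for just one more. A
new value of a cell, or of the head, can be scheduled only next to an old one.
Hence a lost value cannot be replaced without starting over, while a stale value
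fills the spare place and stops the simulation until something terminates. No
locks or clean-up phases are needed. The way we split a machine step into local
updates is adapted from Bylander (see Sec.~\ref{sec:related}).

The same argument shows that the problems stay PSPACE-complete if we give up
either anti-affinity or resource limits, keeping the other
(Sec.~\ref{sec:fragments}). Both facts have Kubernetes counterparts
in~\cite{K8s}; what we contribute is the proof.

\section{\appp{} language}
\label{sec:language}

We summarise the formal semantics of~\cite[App.~A]{aAPP}. There are finitely many
functions and workers, and numbers are written in binary.

A \emph{registry} $\reg$ gives each function a \emph{tag} and an
\emph{occupancy} in $\mathbb{N}$. A \emph{configuration} $C$ gives each worker
$w$ a triple $C(w)=(\sigma,r,m)$, where $\sigma$ is the multiset of functions
running on $w$, $r$ is their total occupancy, and $m$ is the \emph{capacity} of
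$w$. We write $|\sigma|$ for the size of $\sigma$, counted with multiplicity.

A \emph{policy} $p$ gives each tag a list of \emph{blocks}. (In a script, the
blocks of a default tag are appended to this list unless the tag declares
\texttt{followup:\,fail}.) A block consists of a list of workers, a strategy,
invalidation options, and lists of affine and anti-affine tags. Let $f$ have
occupancy $o$. A worker $w$ listed in a block, with $C(w)=(\sigma,r,m)$, is
\emph{valid} for $f$ under that block when:
\begin{itemize}
\item $r+o\le m$;
\item $100(r+o)\le km$ for each option \texttt{capacity\_used} $k\%$;
\item $|\sigma|+1\le k$ for each option \mci{} $k$;
\item every affine tag, and no anti-affine tag, is the tag of some function in
$\sigma$.
\end{itemize}
To schedule $f$, the platform takes the first block of the tag of $f$ that has a
valid worker. It chooses the first such worker under the strategy
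\texttt{best\_first}, and an arbitrary one under \texttt{any}.

Configurations evolve by three kinds of transition. The transition
$(\mathit{start},f,w)$ adds an instance of $f$ to a worker $w$ chosen in this
way. The transition $(\mathit{fail},f)$ records that there is no such worker and
changes nothing. The transition $(\mathit{done},f,w)$ removes an instance of $f$
from $w$, and is enabled whenever there is one. Constraints are checked only
when a function starts.

\section{Reachability and Co-Occurrence in \appp{}}
\label{sec:main}

We state the two problems, describe the encoding of a Turing machine, and prove
its invariant. The main theorem then follows.

\begin{definition}[Reachability]
Let $f$ be a function that is not running on the worker $w$ in $C$. The problem
$\Reach(p,\reg,C,f,w)$ asks whether some sequence of transitions, under $p$ and
$\reg$, leads from $C$ to a configuration in which $f$ runs on $w$.
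\end{definition}

\begin{definition}[Co-occurrence]
Let $f$ and $g$ be functions, neither of which is running on $w$ in $C$. The
problem $\CoOccur(p,\reg,C,\{f,g\},w)$ asks whether some sequence of transitions,
under $p$ and $\reg$, leads from $C$ to a configuration in which both run on $w$.
\end{definition}

\paragraph{The machine.}
Fix a language $L$ in PSPACE and a deterministic one-tape machine $M$ that accepts
it, with states $Q$, tape alphabet $\Gamma$, blank $\square$, and partial
transition function $\delta:Q\times\Gamma\rightharpoonup
Q\times\Gamma\times\{-1,+1\}$. On input $x$, the head stays within cells
$1,\dots,n$, where $n>|x|$ is a fixed polynomial in $|x|$. A \emph{snapshot}
$(q,i,u)$ consists of a state, a head position, and a tape $u\in\Gamma^n$. As
usual, we let $M$ erase its tape and return to cell~1 before accepting. Thus
$x\in L$ if and only if the run of $M$ from $s_0=(q_0,1,x\square^{n-|x|})$ visits
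$s_\acc=(q_\acc,1,\square^n)$.

\paragraph{The functions.}
We use a function $\goal$ and $n+1$ disjoint \emph{groups} of functions:
\begin{align*}
G_0&=\{\head(q,i,a) \mid q\in Q,\ 1\le i\le n,\ a\in\Gamma\},\\
G_i&=\{\cell(i,a) \mid a\in\Gamma\}\qquad(1\le i\le n).
\end{align*}
Each function has occupancy~1 and is tagged with its own name. The initial
configuration $C$ has a single worker $w$, which is empty and has capacity $n+2$.

A \emph{frame} is a set made of exactly one function from each group. The frame
\[
\{\head(q,i,a),\ \cell(1,u_1),\dots,\cell(n,u_n)\}
\quad\text{\emph{denotes}}\quad (q,\,i,\,u[i\mapsto a]),
\]
where $u[i\mapsto a]$ is $u$ with its $i$-th symbol set to $a$. In other words,
the head remembers the symbol it has read, and the cell under the head is
ignored. For a snapshot $s=(q,i,u)$, let $F(s)$ be the frame above with $a=u_i$,
which denotes $s$. We enumerate $F(s_0)$ as $e_0,\dots,e_n$.

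\paragraph{The policy.}
A \emph{rule} $g\Leftarrow A$ stands for a block of $g$ that lists $w$, has
strategy \texttt{any}, and is affine with the functions in $A$, its
\emph{premises}. Whenever $\delta(q,a)=(q',b,d)$, both $i$ and $i+d$ lie in
$\{1,\dots,n\}$, and $c\in\Gamma$, the policy has the rules
\begin{align}
\cell(i,b)&\Leftarrow\{\head(q,i,a),\ \cell(i,a)\},\tag{write}\\
\head(q',i+d,c)&\Leftarrow\{\head(q,i,a),\ \cell(i,b),\ \cell(i+d,c)\}.\tag{move}
\end{align}
Note that each of them has a premise in the same group as the function it
starts. To begin and end the simulation, we add
\begin{align}
e_j&\Leftarrow\{e_0,\dots,e_{j-1}\}\qquad(0\le j\le n),\tag{init}\\
\goal&\Leftarrow F(s_\acc).\tag{accept}
\end{align}
The (init) block of $e_j$ also carries the option \mci{} $j+1$, so it applies only
when $w$ hosts its $j$ premises and nothing else. All tags declare
\texttt{followup:\,fail}.\footnote{To avoid empty lists of blocks, give any
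function $g$ that has no rule the block $g\Leftarrow\{g\}$. Since $w$ is initially
empty, this block never applies.}

As there is only one worker, the order of the blocks is irrelevant: $g$ can start
exactly when $w$ is valid under one of its rules. For fixed $M$ there are $O(n)$
functions and rules, each rule with at most $n+1$ premises, so we can compute
$p$, $\reg$, and $C$ from $x$ in polynomial time.

\begin{lemma}
\label{lem:invariant}
In every configuration reachable from $C$, each frame whose functions all run on
$w$ denotes a snapshot visited by the run of $M$ on $x$.
\end{lemma}

\begin{proof}
We use induction on the number of transitions. The empty worker contains no
frame, and only a $\mathit{start}$ transition can create one. Suppose that $g$
starts while $w$ hosts $\sigma$, and that this creates a frame $F'$. Then
$g\in F'$, so $g\neq\goal$, and $F'\setminus\{g\}\subseteq\sigma$.

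If $g$ starts by (init), all functions then on $w$ belong to $F(s_0)$. Hence
$F'=F(s_0)$, which denotes $s_0$.

Otherwise $g$ starts by (write) or (move), and the rule has a premise
$h\in\sigma$ in the group of $g$. Replacing $g$ with $h$ in $F'$ gives a frame
$F\subseteq\sigma$, which by induction denotes a visited snapshot $s$. Since there
was room for $g$, we have $|\sigma|\le n+1=|F|$. Therefore $\sigma=F$, and in
particular
\begin{equation}
\text{all the premises of the rule belong to $F$.}\tag{$*$}
\end{equation}
Let $u$ be the word spelled by the cell functions of $F$.
\begin{itemize}
\item For (write), the head function of $F$ is $\head(q,i,a)$, and $F'$ differs
from $F$ only at cell $i$. This cell is ignored, so $F'$ also denotes $s$.
\item For (move), we have $s=(q,i,u[i\mapsto a])$ with $u_i=b$ and $u_{i+d}=c$.
Since $u_i=b$, the successor of $s$ is $(q',i+d,u)$. Since $u_{i+d}=c$, this is
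the snapshot that $F'$ denotes.\qed
\end{itemize}
\end{proof}

\begin{theorem}
\label{thm:reach}
Reachability in \appp{} is PSPACE-complete. Hardness holds already with one
initially empty worker, unit occupancies, and no anti-affinity.
\end{theorem}

\begin{proof}
For hardness, we show that $\Reach(p,\reg,C,\goal,w)$ holds if and only if
$x\in L$.

For the left-to-right implication, $\goal$ can start only when $w$ hosts the
frame $F(s_\acc)$. By Lemma~\ref{lem:invariant}, $M$ then visits $s_\acc$.

For the right-to-left implication, start $e_0,\dots,e_n$ in this order, obtaining
$F(s_0)$. Suppose that $w$ hosts exactly $F(s)$, and that the run of $M$ steps from
$s=(q,i,u)$ to $s'$, with $a=u_i$ and $\delta(q,a)=(q',b,d)$. Then we can
\begin{enumerate}
\item start $\cell(i,b)$ by (write) and terminate one instance of $\cell(i,a)$;
\item start $\head(q',i+d,u_{i+d})$ by (move) and terminate $\head(q,i,a)$.
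\end{enumerate}
The load never exceeds $n+2$, and afterwards $w$ hosts exactly $F(s')$. If
$x\in L$, we arrive in this way at $F(s_\acc)$, and $\goal$ starts in the spare
place.

For membership we guess a run, as in~\cite{aAPP}. Take an arbitrary instance, and
let $K$ be one more than the largest of its capacities, concurrency limits, and
initial multiplicities. It suffices to consider runs in which no worker hosts
more than $K$ instances of a function. For functions of positive occupancy the
capacities already ensure this. To cover occupancy zero, truncate all
multiplicities at $K$ in every configuration of a run. This preserves which
functions are present, the total occupancies, and the outcome of each test
$|\sigma|+1\le k$, so it preserves the choices open to the scheduler. Each
transition thus remains legal or becomes an idle step that we omit, and the
initial configuration is unchanged.

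A nondeterministic algorithm can therefore keep a binary counter bounded by $K$
for each pair of a worker and a function, guess and check one transition at a
time, and accept when the target function runs on the target worker. It uses
polynomial space, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$ by Savitch's
theorem~\cite{Savitch}.\qed
\end{proof}

\begin{corollary}
\label{cor:cooccur}
Co-occurrence in \appp{} is PSPACE-complete, and hardness holds under the
restrictions of Theorem~\ref{thm:reach}.
\end{corollary}

\begin{proof}
For membership, let the algorithm above accept when both functions run on the
target worker. For hardness, $\head(q_\acc,1,\square)$ is a premise of (accept),
so it can co-occur with $\goal$ on $w$ if and only if $\goal$ is reachable.\qed
\end{proof}

\section{Reachability and Co-Occurrence in Fragments of \appp{}}
\label{sec:fragments}

De Palma et al.\ call a script \emph{positively-polarised} if it has no
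anti-affinity constraints. For this fragment they prove NP-hardness, by a separate
reduction from 3SAT~\cite[Thm.~4]{aAPP}. Our policy is positively-polarised, so
Theorem~\ref{thm:reach} and Corollary~\ref{cor:cooccur} already give the exact
bound.

\begin{corollary}
\label{cor:positive}
Reachability and co-occurrence are PSPACE-complete in positively-polarised
\appp{}.
\end{corollary}

The planning reduction of~\cite{aAPP} has a complementary feature: it uses
anti-affinity, but does not need a tight capacity. Our argument gives this as
well. Call an instance \emph{resource-free} if all occupancies are zero and no
block declares an invalidation option.

\begin{theorem}
\label{thm:free}
With both affinity and anti-affinity, reachability and co-occurrence are
PSPACE-complete for resource-free instances, already with one initially empty
worker.
\end{theorem}

\begin{proof}
Membership was proved above. For hardness, take the encoding of
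Sec.~\ref{sec:main}, set the occupancies to zero, and drop the concurrency
limits. Make each (init) rule anti-affine with every function other than its
premises. Make each (write) and (move) rule anti-affine with every function that
shares a group with a premise but is not itself a premise.

The proof of Lemma~\ref{lem:invariant} used resource limits twice. The first use
was to see that, after (init), all functions on $w$ belong to $F(s_0)$. The new
constraints enforce this directly. The second was to obtain $(*)$. Now each
premise is the only function of its group that occurs in $\sigma$, so it belongs
to the frame $F\subseteq\sigma$. Hence the lemma still holds.

The run built in the proof of Theorem~\ref{thm:reach} applies (init) only when
$w$ hosts exactly the premises, and (write) and (move) only when $w$ hosts
exactly a frame containing the premises. It therefore satisfies the new
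constraints, and both reductions remain correct.\qed
\end{proof}

The same proof works with unit occupancies and any capacity of at least $n+2$.

\section{Related Work and Discussion}
\label{sec:related}

The statements of PSPACE-completeness for \appp{} are due to De Palma et
al.~\cite{aAPP}, as is the algorithm for the upper bound. We added only the
truncation for functions of occupancy zero, which extends a saturation argument
used in~\cite[Sec.~5]{K8s}. Their lower bound passes through planning with one
post-condition per operator. It represents each condition by two mutually
exclusive functions, each operator by a function that excludes all operators, and
the initialisation by a further function, and it reasons about partially known
planning states. Lemma~\ref{lem:invariant} and the simulation in
Theorem~\ref{thm:reach} take the place of both this encoding and the planning
theorem beneath it.

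The closest later work is that of Giallorenzo, Mauro, and Zavattaro~\cite{K8s} on
Kubernetes. Without capacities, they simulate each transition of a 1-safe Petri
net by a four-phase protocol, and appeal to the hardness of coverability for such
nets (see~\cite{CEP}). Theorem~\ref{thm:free} is the \appp{} counterpart of that
result. Without anti-affinity, they identify pods with pebbles, affinities with
the edges of an acyclic graph, and the capacity with the number of pebbles. This
encoding carries over directly to \appp{}, so Corollary~\ref{cor:positive} also
follows from their idea, and we do not claim it as new.

Taken alone, the pebbling translation is shorter than our construction, because
pebbling is essentially a special case of the scheduling problem. The hardness
of that special case is the theorem of Gilbert, Lengauer, and Tarjan~\cite{GLT},
which builds on work of Lingas~\cite{Lingas}. Its proof encodes quantified Boolean
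formulae by graph gadgets and analyses the strategies that can pebble them within
the budget. That route gives an additional restriction, namely one block per
function and acyclic affinities. The theorem about \appp{} requires neither, and
our proof is short because it uses alternative blocks and cyclic affinities
freely.

Our ingredients have precedents. Representing a machine by facts about its cells
and its head, with a fact that remembers the scanned symbol while the cell is
rewritten, comes from Bylander's hardness proof for planning~\cite{Bylander}. The
rules (write) and (move) are a condensed form of his operators, without their
ability to delete facts. Forcing a discipline through a tight budget is the
central idea of pebbling reductions, and capacity also provides mutual exclusion
in the 3SAT reduction of~\cite{aAPP}. Keeping one token in each of several groups
is a familiar device in reconfiguration problems, e.g.,~\cite{Wrochna}. The step
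we add is that a premise from the same group, together with a single spare place,
makes explicit deletion unnecessary.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We proved that reachability and co-occurrence in \appp{} are PSPACE-complete by
simulating a Turing machine on a single worker. The table lists the cases covered.
All the lower bounds come from the invariant of Lemma~\ref{lem:invariant}.

\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
 & pos.\ polarised \appp{} & resource-free \appp{} & \appp{}\\
\hline\hline
Affinity & yes & yes & yes\\
\hline
Anti-affinity & no & yes & yes\\
\hline
Resource limits & yes & no & yes\\
\hline
Both problems & PSPACE-complete & PSPACE-complete & PSPACE-complete\\
\hline
\end{tabular}
\end{center}

One direction for future work is to apply the invariant to other schedulers that
check constraints only at admission. Another is to ask whether a similar argument
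can handle one block per function and acyclic affinities, which would give a
simpler proof of the pebbling theorem itself.

\end{document}
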